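# Short generalized resolution derivations of prime 0–1 inequalities

Claude

*Autonomous unpublished manuscript*

Hooker proved that resolution and diagonal sums generate all prime inequalities of a feasible system in $n$ 0–1 variables, relative to any monotone class of inequalities and without leaving that class. We prove a quantitative form of this theorem for a more flexible diagonal sum, in which a clause replaces some of the premises. Once the $N$ prime clauses of a valid inequality in the class are available, $O(Nn^2\log n)$ such sums produce an equivalent inequality. The derivation stays in the class, and each step can be checked in polynomial time. For every inequality, the count is optimal up to a polynomial factor in $n$ when the system consists of its prime clauses. For the original diagonal sums, we show that $2^{n^2/2+O(n)}$ steps per inequality suffice. They can require $2^{n^2/4-O(n^{3/2})}$ steps on a system of $O(n)$ clauses with a single prime inequality, for which $O(n^3)$ of the new sums are enough.

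**Keywords:** Resolution; cutting planes; prime inequalities; proof length.

## 1. Introduction

Resolution produces every prime implication of a set of clauses [12]. Hooker [10] carried this result over to linear inequalities in 0–1 variables by adding one operation, the diagonal sum. His theorem holds within any *monotone* class $T$, roughly a class closed under shrinking coefficients and degrees. If a feasible system implies an inequality of $T$, the two operations establish the implication using only inequalities of $T$.

The theorem leaves the cost of a derivation open. The termination argument in [10] bounds it by the number of nonequivalent inequalities, which is $2^{(1-o(1))n^2}$ [15]. In addition, the steps call for deciding whether one inequality implies another, which is coNP-complete in general.

We strengthen the theorem in both respects. A diagonal sum has a premise for every variable in its conclusion. Our *partial diagonal sum* has premises only for the variables of a clause that is already known. For a feasible system and any monotone class, we obtain the following results.

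- A valid inequality of the class with $N$ prime clauses follows from them, up to equivalence, by $O(Nn^2\log n)$ partial diagonal sums in the class. A polynomial-time implication test suffices. Including resolution, the cost is $O(2^nn^{3/2}\log n)$ steps (theorem 1). Any derivation that starts from the prime clauses alone needs at least $(N-1)/n$ steps.
- With Hooker's own operations and implication test, $2^{n^2/2+O(n)}$ steps per inequality suffice (theorem 2).

We also show that the change of operation is necessary. On an explicit system of $O(n)$ clauses with one prime inequality, the original operations need $2^{n^2/4-O(n^{3/2})}$ steps, whereas $O(n^3)$ partial sums suffice (theorem 3). The worst-case cost of one inequality under the original operations is therefore $2^{\Theta(n^2)}$. We do not determine the constant in the exponent. Our upper bounds concern deriving given inequalities, and they do not bound the time needed to discover which inequalities are prime.

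The closest earlier work allows arbitrary Chvátal–Gomory cuts [3]. The number of rounds of such cuts needed in the unit cube was bounded by $O(n^3\log n)$ in [2], by $O(n^2\log n)$ in [8], and recently by $O(n^2)$ by Del Pia [7], matching the lower bound of [14]. Bounds on rounds give bounds on length [4], and singly exponential lengths can be extracted from the induction over faces in [8]. Dash [6] and Basu et al. [1] convert branching trees into proofs by disjunctive cuts. None of these results restricts the cuts to diagonal sums or to a prescribed class. We borrow from [2,8] the idea of approaching an inequality through repeatedly halved coefficients. In contrast with [7], theorem 3 shows that Hooker's operations can need $2^{n-O(\sqrt n)}$ rounds.

Section 2 fixes terminology, and section 3 describes the new operation and an algorithm that uses it. Section 4 proves the main theorem. Sections 5 and 6 treat the original operations, and section 7 specializes to covering and packing systems.

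## 2. Prime inequalities

We follow the terminology of [10]. Inequalities have integer data and are written $ax\ge\beta+\nu(a)$, where $\nu(a)$ is the sum of the negative entries of $a$. The number $\beta$ is the *degree*. Replacing a variable $x_j$ by its complement $\bar x_j=1-x_j$ preserves the degree, so any one inequality can be brought to the form $ax\ge\beta$ with $a\ge0$. All notions below are invariant under complementation. Inequalities of degree at most zero are tautologies, and we disregard them as targets of a derivation.

We write $a(D)=\sum_{j\in D}a_j$, and similarly $x(D)$. The vector $1_D$ is the incidence vector of $D$, and $e_i=1_{\{i\}}$. A *clause* is an inequality of degree one with coefficients in $\{0,\pm1\}$, which we also read as a disjunction of literals. If two clauses have opposite signs in exactly one variable, their *resolvent* is the disjunction of their other literals.

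A system $S$ is *feasible* if some 0–1 point satisfies it. It *dominates* an inequality $I$ if all such points satisfy $I$. Inequalities that dominate each other are *equivalent*.

A class $T$ is *monotone* if it contains all clauses and, together with $ax\ge\beta+\nu(a)$, every $a'x\ge\beta'+\nu(a')$ with $|a'_j|\le|a_j|$ for all $j$ and $0\le\beta'\le\beta$. Among the members of $T$ dominated by $S$, those whose sets of 0–1 solutions are minimal under inclusion are the *prime inequalities* of $S$ with respect to $T$. A *complete* set of them represents every equivalence class.

The *prime clauses* of a feasible inequality $K$ are the clauses it dominates that have minimal sets of literals. Let $N(K)$ be their number. If $K$ has nonnegative coefficients, they have the form $x(H)\ge1$, and the sets $H$ form an antichain. Sperner's theorem gives

$$N(K)\le\binom n{\lfloor n/2\rfloor}=O(2^n/\sqrt n).\tag{1}$$

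Together the prime clauses are equivalent to $K$.

We also need an easily tested form of domination. An inequality $A$ *directly dominates* $cx\ge c_0$ if every real $x\in[0,1]^n$ that satisfies $A$ has $cx>c_0-1$. This implies domination, and testing it is a continuous knapsack problem.

An inequality that dominates a clause dominates it directly. Indeed, the points at which all literals of the clause vanish form a face of the cube. If $A$ fails at every vertex of that face, it fails on the whole face.

## 3. Partial diagonal sums

Consider the inequalities

$$\begin{aligned}3x_1+\phantom{2}x_2+2x_3+x_4&\ge4,\\ 3x_1+2x_2+\phantom{2}x_3+x_4&\ge4,\\ x_2+\phantom{2}x_3\phantom{{}+x_4}&\ge1.\end{aligned}$$

Adding them, dividing by two and rounding gives

$$3x_1+2x_2+2x_3+x_4\ge5.\tag{2}$$

The first two are among the four premises from which Hooker's operation would obtain (2). The clause makes the other two unnecessary.

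In general, let $a\ge0$ and $\beta\ge1$, and let $H$ be a nonempty subset of the support of $a$. We call $ax\ge\beta$ the *partial diagonal sum* of the premises

$$(a-e_i)x\ge\beta-1\quad(i\in H),\qquad x(H)\ge1.\tag{3}$$

The last premise is the *side clause*. The definition extends to other sign patterns by complementation. The premises add up to $|H|\,ax\ge|H|(\beta-1)+1$, so the conclusion is a rank one cut. The rule is patterned on hyperresolution [13], with the side clause as nucleus.

When $H$ is the whole support and $\beta\ge2$, each of the other premises dominates the side clause, which can then be omitted. This case is the diagonal sum of [10]. We call it a *full* diagonal sum.

A *derivation from $S$ in $T$* is a sequence of resolvents and partial diagonal sums whose premises and conclusions belong to $T$. Each premise must be dominated by a single *available* inequality, meaning a member of $S$ or an earlier conclusion. The derivation is *direct* if all these dominations are direct. It *derives* $I$ if an inequality available at the end dominates $I$. Members of $S$ have *depth* zero. The depth of a conclusion is one more than the greatest depth of an available inequality used for its premises.

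The inequalities added in any run of algorithm P of [10] form a derivation in which all sums are full. Hooker's theorem shows that this derivation derives every member of $T$ dominated by $S$.

Our derivations are guided by a tree. Let $S$ be feasible and dominate the inequality $I$, written $ax\ge\beta$ with $a\ge0$ and $\beta\ge1$. Consider a binary tree that branches on variables in the support of $a$, no variable twice on a path. For a leaf $\lambda$, let $Z(\lambda)$ and $O(\lambda)$ be the sets of indices fixed to zero and to one on its path.

A leaf is *satisfied* if $a(O(\lambda))\ge\beta$, and otherwise it is a *conflict leaf*. The tree is a *search tree* for $I$ if $S$ dominates the *conflict clause* $x(Z(\lambda))\ge1$ at every conflict leaf. Conflict clauses are nonempty because $S$ is feasible.

For an integer vector $c$ with $0\le c\le a$ and an integer $b\ge1$, a *sweep for* $cx\ge b$ is the following procedure. Ignore the 0-branch at every node whose variable has $c_j=0$. Visit the remaining leaves depth first, taking 1-branches before 0-branches. At a leaf $\lambda$, put $D=D(\lambda)=\{j\in O(\lambda):c_j>0\}$. If $c(D)<b$, generate the inequality

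$$I_D:\qquad cx+\sum_{j\in D}(1-x_j)\ge b.\tag{4}$$

We will see that a sweep raises the right-hand side of $cx\ge b-1$ by one. The algorithm applies sweeps to successively finer approximations of $a$.

**ALGORITHM Q**

*Step 0.* Put $c^0=a$ and $b_0=\beta$. Define
$$c^{r+1}=\lfloor c^r/2\rfloor,\qquad b_{r+1}=\lceil(b_r-n)/2\rceil,$$
where the first rounding is componentwise. Let $q$ be the first index with $b_q\le0$, and set $r=q-1$.

*Step 1.* For $b=\max\{1,b_r-n+1\},\dots,b_r$ in turn, perform a sweep for $c^rx\ge b$.

*Step 2.* If $r=0$, stop. Otherwise decrease $r$ by one and go to step 1.

## 4. The main result

Throughout this section $S$ is feasible and $T$ is monotone. In the first three lemmas, $I\in T$ is an inequality $ax\ge\beta$ dominated by $S$, with $a\ge0$ and $\beta\ge1$. Put

$$L(\beta)=\min\{\beta,\ n\lceil\log_2(1+\beta/n)\rceil\}.$$

**LEMMA 1**

Suppose that $I$ has a search tree with $N$ conflict leaves, and that each conflict clause is dominated by an available inequality. Let $I$ dominate $cx\ge b$, where $0\le c\le a$ and $1\le b\le\beta$. Suppose also that some available inequality $B$ implies $cx\ge b-1$ at all real points of $[0,1]^n$. Then the sweep for $cx\ge b$ is a direct derivation in $T$ of at most $N$ partial diagonal sums, and it ends with $cx\ge b$.

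*Proof*

Define $I_D$ by (4) for every subset $D$ of the support of $c$. We use two facts.

(a) If $D'\subseteq D$, then $I_{D'}$ directly dominates $I_D$. The additional terms are nonnegative on the cube.

(b) If $c(D)\ge b$, then $B$ directly dominates $I_D$. Let $x\in[0,1]^n$ satisfy $B$. If $x_j<1$ for some $j\in D$, the left-hand side of (4) exceeds $cx\ge b-1$. Otherwise it is at least $c(D)\ge b$.

Call a visited leaf $\lambda$ *open* if $c(D(\lambda))<b$. At a satisfied leaf the point $1_{O(\lambda)}$ satisfies $I$, and hence $c(D(\lambda))\ge b$. Open leaves are therefore conflict leaves, and at most $N$ inequalities are generated.

Let $\lambda$ be open, and put $D=D(\lambda)$ and $H=Z(\lambda)$. The inequality $I_D$ has coefficient vector $c-1_D$ and degree $b-|D|\ge b-c(D)\ge1$. The set $H$ is nonempty and disjoint from $D$. It lies in the support of $c$, because the other 0-branches are ignored. Thus $I_D$ is the partial diagonal sum of the conflict clause $x(H)\ge1$ and the inequalities $I_{D\cup\{i\}}$, $i\in H$. These inequalities and $I_D$ have coefficient vectors between $0$ and $a$ and degrees between $0$ and $\beta$, so they belong to $T$.

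The side clause is dominated, and hence directly dominated, by an available inequality. Now fix $i\in H$. If $c(D\cup\{i\})\ge b$, fact (b) supplies the premise $I_{D\cup\{i\}}$.

Otherwise, let $\mu$ be the leaf reached by the point whose ones are $D\cup\{i\}\cup\{j:c_j=0\}$. Its path uses no ignored branch. It follows the path of $\lambda$ as far as the node that branches on $x_i$, where it takes the 1-branch. So $\mu$ is visited before $\lambda$. Since $D(\mu)\subseteq D\cup\{i\}$, the leaf $\mu$ is open. Hence $I_{D(\mu)}$ is available, and fact (a) supplies the premise.

The last leaf visited has $D=\emptyset$. It is open, and $I_\emptyset$ is $cx\ge b$. □

**LEMMA 2**

Suppose that $I$ has a search tree with $N$ conflict leaves, and that each conflict clause is dominated by an available inequality. Then algorithm Q produces a direct derivation in $T$ of at most $N\,L(\beta)$ partial diagonal sums, ending with $I$.

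*Proof*

The recursion gives $b_r+n=\lceil(\beta+n)/2^r\rceil$. Hence $b_r\le\beta$ and $q=\lceil\log_2(1+\beta/n)\rceil$. Moreover $1\le b_{q-1}\le n$, and $b_r>n$ for $r<q-1$. The number of sweeps is therefore $b_{q-1}+n(q-1)\le nq$. It is also at most $\beta$, since $b_{r+1}\le b_r-n$ for $r<q-1$.

On the real cube we have

$$2c^{r+1}x\le c^rx\le2c^{r+1}x+n.\tag{5}$$

The right-hand inequality, integrality and induction show that $I$ dominates $c^rx\ge b_r$ for every $r$. Clearly $0\le c^r\le a$.

It remains to provide the inequality $B$ of lemma 1 for each sweep. The very first sweep has $b=1$, and any member of $S$ will do. For the first sweep with a given $r<q-1$, take $c^{r+1}x\ge b_{r+1}$, which has just been generated. By (5) it implies $c^rx\ge2b_{r+1}\ge b_r-n$ on the real cube. For every other sweep, the preceding one ended with $c^rx\ge b-1$. □

The next lemma supplies a small tree. Ordering variables by weight is the usual way to enumerate the prime clauses of a threshold function (see [11]).

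**LEMMA 3**

If $S$ dominates an inequality $K$ that dominates $I$, then $I$ has a search tree whose conflict clauses are distinct prime clauses of $K$.

*Proof*

Write $K$ as $\kappa x\ge\kappa_0$. Put $w_j=\max\{\kappa_j,0\}$ and $s=\sum_jw_j-\kappa_0$. Then $s\ge0$ by feasibility, and $K$ dominates $x(Z)\ge1$ exactly when $w(Z)>s$.

Branch on the support of $a$ in a fixed order of nonincreasing $w_j$. End a path as soon as its zeros $Z$ and ones $O$ satisfy $w(Z)>s$ or $a(O)\ge\beta$.

One of these conditions holds by the time the support is exhausted. For if $w(Z)\le s$ at that stage, the point $x$ with ones at $\{j\notin Z:\kappa_j>0\}$ satisfies $K$. It then satisfies $I$, and $a(O)\ge ax\ge\beta$.

At a conflict leaf the last branch added to $Z$ an index of least weight in $Z$, and before that branch $w(Z)\le s$. Thus $Z$ is minimal with $w(Z)>s$, and its clause is prime. The path ends at the last index of $Z$, so $Z$ determines the leaf. □

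**LEMMA 4**

If $S$ dominates $K$, a direct derivation of at most $n2^{n-1}$ resolvents derives all prime clauses of $K$.

*Proof*

Complement variables so that $K$ has nonnegative coefficients. For a 0–1 point $p$ violating $K$ and $0\le r\le n$, let $C(p,r)$ be the clause violated exactly by the 0–1 points $x$ with $x_j\le p_j$ for $j\le r$ and $x_j=p_j$ for $j>r$.

Only $p$ violates $C(p,0)$, so some member of $S$ dominates this clause. Now take $r=1,\dots,n$ in turn. If $p_r=0$, then $C(p,r)=C(p,r-1)$. If $p_r=1$, then $p-e_r$ also violates $K$, and $C(p,r)$ is the resolvent of $C(p,r-1)$ and $C(p-e_r,r-1)$. At most $n2^{n-1}$ pairs $(p,r)$ have $p_r=1$.

A prime clause $x(H)\ge1$ of $K$ equals $C(p,n)$ for the point $p$ whose zeros are $H$. The derivation is direct because all its premises are clauses. □

Finally we remove the dependence on the size of the coefficients. The argument is the standard one for small integer solutions (compare [9]). We include it because the new inequality must remain in $T$.

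**LEMMA 5**

Every member of $T$ of positive degree is equivalent to a member of $T$ of degree at most $(n+2)!$.

*Proof*

Write the inequality as $ax\ge\beta$ with $a\ge0$. Consider the cone of nonnegative $(c,b,g)\in\mathbb R^{n+2}$ such that $cp\ge b$ for each satisfying 0–1 point $p$, and $cp\le b-g$ for each violating one. Its constraint matrix has entries in $\{0,\pm1\}$. By Cramer's rule, its extreme rays have integer generators with entries at most $(n+1)!$.

By Carathéodory's theorem, $(a,\beta,1)=\sum_i\theta_iu^i$ for at most $n+2$ such generators $u^i$, with $\theta_i\ge0$. If $u^i$ has a positive last entry, then $\theta_i\le1$. For each other $i$, replace $\theta_i$ by its fractional part. The result is an integer point $(a',\beta',1)$ of the cone with $0\le a'\le a$ and $\beta'\le\min\{\beta,(n+2)!\}$. Hence $a'x\ge\beta'$ belongs to $T$ and is equivalent to the given inequality. □

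**THEOREM 1**

Let $S$ be a feasible system in $n$ variables, and let $T$ be monotone.

(i) Let $I\in T$ have degree $\beta\ge1$. Suppose that $S$ dominates $K$ and $K$ dominates $I$, where $K=I$ is allowed. Then $I$ is the last member of a direct derivation from $S$ in $T$ consisting of at most $n2^{n-1}$ resolvents and $N(K)L(\beta)$ partial diagonal sums. No resolvents are needed if each prime clause of $K$ is dominated by a single member of $S$.

(ii) The same holds with $O(N(K)\,n^2\log n)$ sums for some member of $T$ equivalent to $I$. This derivation has $O(2^nn^{3/2}\log n)$ steps in all.

(iii) Some complete set $\Pi$ of prime inequalities of $S$ with respect to $T$ is generated by a direct derivation in $T$ with at most $3^n$ resolvents and $O(n^2\log n)\sum_{I\in\Pi}N(I)$ partial diagonal sums.

(iv) If $I$ is any feasible inequality of positive degree and $S$ is its set of prime clauses, every derivation of $I$ from $S$ has at least $(N(I)-1)/n$ steps.

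*Proof*

For (i), derive the prime clauses of $K$ by lemma 4 if necessary. Then apply lemma 2 to the tree of lemma 3.

For (ii), first apply lemma 5, and use $L((n+2)!)=O(n^2\log n)$ together with (1).

For (iii), concatenate the derivations given by (ii) with $K=I$, one for each equivalence class of prime inequalities. Omit repeated resolvents. At most $3^n$ remain, since that is the number of clauses.

For (iv), let $I$ have nonnegative coefficients. A prime clause $x(H)\ge1$ is the only member of $S$ violated by the point whose zeros are $H$. So no proper subset of $S$ dominates $I$. Take an available inequality that dominates $I$, together with all inequalities on which it depends. These include all $N(I)$ members of $S$ and some number $m$ of conclusions. Their dependency graph is connected. It has at most $(n+1)m$ arcs, since a step has at most $n+1$ premises. Hence $N(I)+m-1\le(n+1)m$. □

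The proof of (iv) applies to any sound rules with at most $n+1$ premises. For each individual inequality, no such rules can derive it from its prime clauses in fewer steps than the bound in (ii) by more than a factor $O(n^3\log n)$.

## 5. Full diagonal sums

We now return to the operations of [10]. The induction used there passes through the inequalities

$$R_d:\qquad ax+d\bar x\ge\beta,$$

where $d$ is an integer vector with $0\le d\le a$. It is enough to keep certain lexicographically extreme ones, and their number can be bounded independently of $a$.

**THEOREM 2**

Let $S$ be feasible and $T$ monotone. Every $I\in T$ dominated by $S$ has a derivation in $T$, not necessarily direct, with at most $n2^{n-1}$ resolvents and $3^n2^{n(n-1)/2}$ full diagonal sums.

*Proof*

Write $I$ as $ax\ge\beta$ with $a\ge0$, and derive its prime clauses by lemma 4. Each $R_d$ is dominated by $I$. It has coefficient vector $a-d$ and degree $\beta-\sum_jd_j$, so it belongs to $T$ whenever that degree is positive. A point $p$ violates $R_d$ exactly when

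$$d\bar p\le\sigma(p),\qquad\text{where }\sigma(p)=\beta-1-ap.$$

For a nonempty set $A$ of 0–1 points violating $I$, let $d(A)$ be the lexicographically largest $d$ such that all points of $A$ violate $R_d$. It exists because $d=0$ qualifies. Let $U$ be the set of all vectors $d(A)$. We derive the inequalities $R_d$, $d\in U$, in decreasing lexicographic order. Each has positive degree, since some point violates it.

If $R_d$ has degree one, it is equivalent to a clause and is already dominated by a prime clause of $I$. Otherwise it is the full diagonal sum of the $R_{d+e_i}$ with $d_i<a_i$. Let $A_i$ be the set of points violating $R_{d+e_i}$, which includes the origin. The vector $d(A_i)$ is lexicographically at least $d+e_i$. So $R_{d(A_i)}$ has been derived, and it dominates $R_{d+e_i}$. Taking $A$ to be the set of all points violating $I$ shows that $I$ is derived as well.

It remains to count $U$. Let $d=d(A)$, and call $i$ *interior* if $0<d_i<a_i$. For interior $i$, the vector $(d_1,\dots,d_{i-1},d_i+1,0,\dots,0)$ does not qualify. Hence some witness $p\in A$ satisfies

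$$\sum_{j\le i}d_j\bar p_j+\bar p_i>\sigma(p)\ge d\bar p.$$

By integrality,

$$\bar p_i=1,\qquad d_i=\sigma(p)-\sum_{j<i}d_j\bar p_j,\qquad \bar p_j=0\ \text{ for all interior }j>i.$$

Thus $d$ is determined once we specify which entries are zero, which are interior and which equal $a_i$, and give a witness for each interior index. The witness for the $r$th interior index from the end has $r$ prescribed coordinates. Consequently $|U|\le3^n\prod_{r=1}^n2^{n-r}=3^n2^{n(n-1)/2}$. □

## 6. A system that is hard for full sums

Fix integers $h\ge t\ge2$ and $k\ge1$. We use the $n=h+t+k$ variables $y_0,\dots,y_{h-1}$, $v_0,\dots,v_{t-1}$ and $z_1,\dots,z_k$. Congruences in this section are modulo $t$. For $0\le\rho<t$, put

$$B_\rho=\{j:0\le j<h,\ j\not\equiv\rho\},\qquad s_\rho=\sum_{j\in B_\rho}2^j.$$

With $M=2^{h+1}$, let $I^*$ be the inequality

$$\sum_j2^jy_j+\sum_\rho(M-s_\rho)v_\rho+(M+1)\sum_iz_i\le M.\tag{6}$$

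It says that $z=0$, that at most one $v_\rho$ equals one, and that $v_\rho=1$ forces $\sum_j2^jy_j\le s_\rho$. For $0\le j<h$ and $\rho\equiv j$, let

$$P_j=\{v_\rho,y_j\}\cup\{y_i:i>j,\ i\in B_\rho\}.$$

Comparing binary expansions shows that a point violates (6) exactly when its ones include some $z_i$, two of the $v_\rho$, or some $P_j$. Hence

$$N(I^*)\le k+\binom t2+h.\tag{7}$$

Let $S^*$ be the set of prime clauses of $I^*$. It is feasible. Up to equivalence, $I^*$ is its only prime inequality with respect to any class containing $I^*$.

Call an inequality

$$cy+fv+uz\le g\tag{8}$$

*faithful* if $S^*$ dominates it and it is violated by every point with $z=0$ that violates $I^*$. Let $Y$ be the set of 0–1 vectors $y$ with $y_j=0$ for all $j\equiv0$. Then $|Y|=2^{h-\lceil h/t\rceil}$.

**LEMMA 6**

If (8) is faithful, it is not a clause, and on $Y$ the value $cy$ is strictly increasing in $\sum_j2^jy_j$.

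*Proof*

Let $\rho\equiv j$. The point whose ones are $v_\rho$ and the $y_i$ with $i\in B_\rho$ satisfies (6), and therefore (8). The point whose ones are $P_j$ violates (8). Subtraction gives

$$c_j>\sum_{i<j,\ i\not\equiv j}c_i.\tag{9}$$

By induction all $c_j$ are positive. Since $j-1\not\equiv j$, they are strictly increasing. In particular $c_1\ge2$, so (8) is not a clause.

Now let $j\not\equiv0$. Assign to each $i<j$ with $i\equiv j$ the next multiple of $t$ above $i$. This multiple is less than $i+t\le j$, and different indices $i$ receive different multiples. Therefore

$$\sum_{i<j,\ i\equiv j}c_i\le\sum_{i<j,\ i\equiv0}c_i.$$

With (9), this gives $c_j>\sum_{i<j,\ i\not\equiv0}c_i$. So two members of $Y$ are ordered by $cy$ according to the highest position in which they differ. □

**LEMMA 7**

Every derivation of $I^*$ from $S^*$ by resolvents and full diagonal sums contains at least $|Y|^k$ sums. If $k=1$, it contains an inequality of depth at least $|Y|$.

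*Proof*

Let $\eta=(y^1,\dots,y^k)\in Y^k$. Say that an inequality *handles* $\eta$ if it is faithful and is violated by all $k$ points $p^i=(y^i,0,e_i)$, written in the coordinates $(y,v,z)$. Every available inequality is dominated by $S^*$, so one that dominates $I^*$ handles every $\eta$.

By lemma 6, members of $S^*$ and resolvents are not faithful. The first inequality $G$ that handles $\eta$ is therefore a full diagonal sum. Write it as (8). The point $(y^i,0,0)$ satisfies $I^*$, so

$$cy^i\le g<cy^i+u_i.$$

Thus $u_i>0$. Complementing variables in (3) shows that one premise of $G$ is

$$G_i:\qquad cy+fv+(u-e_i)z\le g.$$

Some previously available $G'$ dominates $G_i$. Since $G_i$ agrees with $G$ wherever $z_i=0$, the inequality $G'$ is faithful and is violated by all $p^l$ with $l\ne i$. If $p^i$ violated $G_i$, then $G'$ would handle $\eta$, contrary to the choice of $G$. So $p^i$ satisfies $G_i$, and

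$$cy^i=g+1-u_i\qquad(i=1,\dots,k).$$

By lemma 6, these equations determine $\eta$ from $G$. Distinct tuples therefore account for distinct sums.

Now let $k=1$, and list $Y$ in increasing order as $y(1),\dots,y(m)$. Let $\delta_r$ be the least depth of an inequality that handles $y(r)$, and let $G$, written as (8), attain it. As before, $G$ is a full sum with premise $G_1$. For $r<m$, lemma 6 gives

$$cy(r+1)+u_1-1\ge cy(r)+u_1>g.$$

The inequality used to dominate $G_1$ therefore handles $y(r+1)$, and $\delta_{r+1}<\delta_r$. Since $\delta_m\ge1$, we obtain $\delta_1\ge m$. □

**THEOREM 3**

For all sufficiently large $n$ there is a feasible system $S^*$ of $O(n)$ clauses in $n$ variables, equivalent to a single inequality $I^*$, such that the following hold in every monotone class containing $I^*$.

(i) There is a direct derivation of $I^*$ from $S^*$ consisting of $O(n^3)$ partial diagonal sums.

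(ii) Every derivation of $I^*$ from $S^*$ by resolvents and full diagonal sums has at least $2^{n^2/4-O(n^{3/2})}$ steps. In particular this holds for every run of algorithm P of [10].

There is also such a system that satisfies (i) and for which every derivation by resolvents and full sums has depth at least $2^{n-O(\sqrt n)}$.

*Proof*

Take $t=\lceil\sqrt n\rceil$ and $h=n-t-k$. By (7), $N(I^*)=O(n)$. The degree of (6) is at most $n(M+1)$, so $L(\beta)=O(n^2)$. Theorem 1(i) now gives (i).

For $k=\lfloor n/2\rfloor$ we have $\log_2|Y|=n/2-O(\sqrt n)$, and lemma 7 gives (ii). For $k=1$ we have $\log_2|Y|=n-O(\sqrt n)$, and the same lemma gives the depth bound. □

For smaller coefficients the exponent can be determined asymptotically. Let $h\to\infty$ with $h=o(n)$, and take $t=\lceil\sqrt h\rceil$ and $k=n-h-t$. The coefficients of (6) are at most $C=2^{h+1}+1$, and lemma 7 requires $C^{(1-o(1))n}$ full sums. Conversely, for any target with coefficients at most $C$ in absolute value, the set $U$ in the proof of theorem 2 has at most $(C+1)^n$ members.

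## 7. Set covering and set packing inequalities

Lemma 2 accepts any search tree, and structured systems can have much smaller trees than the one in lemma 3.

**COROLLARY 1**

Let $S$ consist of nonempty set covering inequalities $x(H)\ge1$ with $|H|\le w$, where $w\ge2$. Let $T$ be monotone, and let $ax\ge\beta$ be a member of $T$ dominated by $S$, with $a\ge0$ and $\beta\ge1$. Then it has a direct derivation in $T$ of at most $\beta w^\beta$ partial diagonal sums, whatever the number of variables.

*Proof*

We use the familiar bounded search tree for hitting sets. Consider a node whose ones $O$ satisfy $a(O)<\beta$. The point that equals one exactly on $O$ and outside the support of $a$ violates $ax\ge\beta$. It therefore violates some member $x(H)\ge1$ of $S$, and $H$ lies in the support of $a$ and is disjoint from $O$.

Branch on the unfixed variables of $H$ in turn, continuing along the 0-branches. The path that sets them all to zero ends in a conflict leaf whose clause is dominated by $x(H)\ge1$. Each of the at most $w$ 1-branches increases $a(O)$ and is treated recursively. There are thus at most $1+w+\dots+w^{\beta-1}\le w^\beta$ conflict leaves, and lemma 2 applies. □

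For set packing, let $S$ consist of $x_i+x_j\le1$ for $1\le i<j\le n$, and consider deriving $x_1+\dots+x_n\le1$ through set packing inequalities only. With full sums, every $x(J)\le1$ with $|J|\ge3$ must be generated. Indeed, if the first inequality whose support contains $J$ had a further variable, the premise omitting that variable would be dominated by an earlier inequality whose support contains $J$.

With partial sums, $x_i+\dots+x_j\le1$ follows from

$$x_{i+1}+\dots+x_j\le1,\qquad x_i+\dots+x_{j-1}\le1$$

and the side clause $x_i+x_j\le1$. Hence $\binom{n-1}2$ steps replace $2^n-1-n-\binom n2$. This is essentially the classical short cutting plane derivation of a clique inequality (compare [5]). Theorem 1 shows that every feasible 0–1 inequality can likewise be recovered from its prime clauses, up to equivalence, with only polynomial overhead.
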